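\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\Cl}{\mathcal{L}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\bal}{\mathit{bal}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lm}{\mathsf{m}}
\newcommand{\lr}{\mathsf{r}}
\newcommand{\ls}{\mathsf{s}}
\newcommand{\lt}{\mathsf{t}}

\title{Expressiveness of acceptance conditions for\\
Process Rewrite Systems in normal form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Process Rewrite Systems (PRSs) in normal form as acceptors of
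infinite words. A Multi B\"uchi Rewrite System marks several sets of rules,
and acceptance depends on how often a derivation uses each set. For Pushdown
Processes and Petri Nets, the two models that PRSs combine, one B\"uchi set
can replace every Boolean condition on the sets used infinitely often. We
prove that for PRSs in normal form only the trivial reductions between such
conditions exist. A condition $\psi$ can replace a condition $\varphi$ if, and
only if, $\varphi$ is equivalent to a disjunction of formulae obtained from
$\psi$ by substituting \emph{true} or a disjunction of variables for each
variable. This holds both with and without silent rules. In particular,
generalized B\"uchi conditions and Streett conditions form strict hierarchies,
and B\"uchi and co-B\"uchi acceptance are incomparable. When silent rules are
allowed, we also determine all inclusions between the language classes
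defined by Bozzelli's $(K,K^\omega)$-acceptance.
\end{abstract}

\section{Introduction}

Liveness properties are usually verified by giving a system an acceptance
condition and searching for an accepting infinite run. In the standard
nondeterministic models, conditions richer than B\"uchi's bring succinctness
but no new languages. This is true of finite automata, of Pushdown Processes
\cite{CG77}, and of Petri Nets with accepting transitions. In each case a
finite automaton can run alongside the system and reduce the condition to a
single B\"uchi set.

Process Rewrite Systems (PRSs) \cite{Mayr00} combine the recursion of
Pushdown Processes with the concurrency of Petri Nets. They have no global
control state, so this construction does not apply to them. Acceptance was
introduced for PRSs in two stages. B\"uchi Rewrite Systems (BRSs)
\cite{BBP03} have one set of accepting rules. Multi B\"uchi Rewrite Systems
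(MBRSs) \cite{Boz04} have several, called components, and their analysis
required a new decidability proof. Is the second notion really more general
than the first, or does some other translation remove the additional
components? More generally, which acceptance conditions can replace which?
To our knowledge, these questions have not been considered.

We answer them for PRSs in normal form, the setting of \cite{Boz04}. Our first
result concerns Boolean conditions on the components used infinitely often.
There are two trivial ways to change such a condition: form unions of
components, and choose at the start among finitely many copies of the system.
We prove that these account for \emph{every} inclusion between the
corresponding classes of $\omega$-languages, even if the new system may use
silent rules. For instance, no condition on $n$ components can replace the
requirement that $n+1$ components are all used infinitely often. Our second
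result concerns the $(K,K^\omega)$-acceptance of \cite{Boz04}, which also
prescribes the components used at least once. For systems with silent rules,
we characterize the inclusions between these classes by the sizes of $K$ and
$K^\omega$.

The obvious candidate for a separation fails. Take two B\"uchi pushdown
processes in parallel, both required to accept. The language of each is a
finite union of sets $UV^\omega$ with $U,V$ context-free \cite{CG77}. A main
program can call procedures for these sets and record which of the two
processes has completed a call, so one B\"uchi set is enough. Our separating
systems use calls that never return, together with synchronization inside
each call. The main work is to show that any equivalent system must use such
calls in the same way.

Section 2 recalls PRSs and discusses earlier work. Section 3 defines the
language classes, states the two results and derives their consequences.
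Section 4 proves the results from a structural theorem on derivations, whose
proof occupies the Appendix.

\section{Process Rewrite Systems}

This section fixes our notation, which follows \cite{Boz04}, and summarizes
the known results closest to ours.

\subsection{Process Rewrite Systems in normal form}

\begin{Definition}[Process Term]
The \emph{terms} over a finite set $Var$ of variables are given by
\[
t ::= \varepsilon \mid X \mid t\parallel t \mid X.(t) \qquad (X\in Var).
\]
Parallel composition $\parallel$ is associative and commutative with unit
$\varepsilon$, and $X.(\varepsilon)$ is identified with $X$. A term without
sequential composition is a \emph{parallel term}. We identify it with a
vector in $\mathbb{N}^{Var}$.
\end{Definition}

\begin{Definition}[Normal Form]
A \emph{PRS in normal form} over an alphabet $\Sigma$ is a finite set $\Re$ of
rules, each with a label $\lambda\in\Sigma\cup\{\tau\}$, of the following
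kinds:
\begin{description}
\item[PAR rules:] $z\xrightarrow{\lambda}z'$, where $z\neq\varepsilon$ and
$z'$ are parallel terms;
\item[Call rules:] $X\xrightarrow{\lambda}Y.(Z)$, where $X,Y,Z\in Var$;
\item[Return rules:] $Y.(W)\xrightarrow{\lambda}W'$, where $Y,W,W'\in Var$.
\end{description}
Rules labelled $\tau$ are \emph{silent}, and the others are \emph{visible}.
\end{Definition}

Silent rules are our only addition to the model of \cite{Boz04}. From now on
all systems are in normal form.

A \emph{step} replaces an occurrence of the left-hand side of a rule by its
right-hand side. It may take place inside a parallel component, or inside the
argument $t$ of $X.(t)$. The variable $X$ cannot be rewritten on its own while
$t\neq\varepsilon$. A \emph{derivation} is a finite or infinite sequence of
consecutive steps. Its \emph{trace} is the sequence of its visible labels. A
derivation is \emph{productive} if its trace is infinite.

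\subsection{Known results}

Earlier work on acceptance in PRSs concerns decidability. The existence of an
accepting infinite derivation is decidable for BRSs in normal form
\cite{BBP03}, for MBRSs in normal form \cite{Boz04}, and for general MBRSs
\cite{Boz05}. This line of work led to the decidability of model checking for
the linear temporal logic with strict \emph{eventually} and \emph{always} and
their past versions \cite{BKRS09}. Model checking for the full logic is
undecidable \cite{BH96}. This excludes an effective product of PRSs with
arbitrary finite automata, but it does not exclude a translation between two
given acceptance conditions.

Expressiveness has been studied for neighbouring models. Languages of finite
words of recursive Petri nets are compared in \cite{FHK21}. In \cite{FGRV06},
well-quasi-orders and monotonicity are used to separate the
$\omega$-languages of several extensions of Petri Nets; we use these two tools
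in Lemma~\ref{lem:hosts}. On infinite trees, acceptance conditions give a
strict hierarchy already for nondeterministic finite automata \cite{Niw86},
although generalized B\"uchi acceptance still reduces to B\"uchi acceptance
there. Finally, B\"uchi Petri Nets already reach the topological complexity of
nondeterministic Turing machines \cite{FS21}. Hence topological complexity
cannot separate the classes below that contain the B\"uchi class.

\section{Multi B\"uchi Rewrite Systems}

We now attach a class of $\omega$-languages to each acceptance condition.
Write $[n]=\{1,\dots,n\}$.

\begin{Definition}[Multi B\"uchi Rewrite System, see \cite{Boz04}]
An \emph{MBRS} with $n$ \emph{components} is a tuple
$M=\langle\Re,\langle\Re^A_1,\dots,\Re^A_n\rangle\rangle$, where $\Re$ is a
PRS and $\Re^A_i\subseteq\Re$. We also equip $M$ with an initial variable. A
BRS is an MBRS with one component. For a derivation, or a set of steps, $d$
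we put
\begin{align*}
\Upsilon^f(d)&=\{i\in[n]\mid \text{some step of $d$ uses a rule of }\Re^A_i\},\\
\Upsilon^\infty(d)&=\{i\in[n]\mid \text{infinitely many steps of $d$ use a rule of }\Re^A_i\}.
\end{align*}
\end{Definition}

\begin{Definition}[Acceptance]
A \emph{condition} is a Boolean formula $\varphi(x_1,\dots,x_n)$ with $n\ge1$.
For $S\subseteq[n]$ we write $S\models\varphi$ if $\varphi$ holds when exactly
the variables $x_i$ with $i\in S$ are true. A derivation $d$ is
\emph{$\varphi$-accepting} if $\Upsilon^\infty(d)\models\varphi$. For
$K^\omega\subseteq K\subseteq[n]$, it is \emph{$(K,K^\omega)$-accepting} if
$\Upsilon^f(d)=K$ and $\Upsilon^\infty(d)=K^\omega$.
\end{Definition}

The first kind of acceptance is that of Emerson and Lei \cite{EL87}, and the
second is that of \cite{Boz04}. For the second kind, we call the components in
$K^\omega$ \emph{recurrent} and those in $K\setminus K^\omega$
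\emph{transient}.

\begin{Definition}[Language Classes]
Under either kind of acceptance, the \emph{language} of $M$ is the set of
traces of its accepting productive derivations from the initial variable.
The class $\Cl(\varphi)$ consists of the languages of MBRSs under
$\varphi$-acceptance. The class $\Cl(p,q)$ consists of the languages of MBRSs
under $(K,K^\omega)$-acceptance with $p$ transient and $q$ recurrent
components.
\end{Definition}

\begin{Definition}[Instance]
An \emph{instance} of a condition $\psi(y_1,\dots,y_{n'})$ over
$x_1,\dots,x_n$ is obtained by replacing each $y_i$ either by \emph{true} or
by a disjunction of some of the variables $x_1,\dots,x_n$. Here and below,
the empty disjunction is allowed and means \emph{false}.
\end{Definition}

Equivalently, an instance $\chi$ is given by sets
$g_0,g_1,\dots,g_n\subseteq[n']$ such that
\begin{equation}\label{eq:instance}
S\models\chi \iff g_0\cup\bigcup_{c\in S}g_c\models\psi .
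\end{equation}

\subsection{Comparison of acceptance conditions}

Our two results are the following.

\begin{Theorem}\label{thm:main}
Let $\varphi$ and $\psi$ be conditions. Then
$\Cl(\varphi)\subseteq\Cl(\psi)$ if, and only if, $\varphi$ is equivalent to a
disjunction of instances of $\psi$ over the variables of $\varphi$. The same
holds if both classes are defined by systems without silent rules.
\end{Theorem}

\begin{Theorem}\label{thm:exact}
With silent rules allowed, $\Cl(p,q)\subseteq\Cl(p',q')$ if, and only if,
$q\le q'$ and one of the following holds:
\begin{enumerate}
\item $p\le p'$;
\item $p'\ge1$ and $p+q<p'+q'$.
\end{enumerate}
\end{Theorem}

A condition has finitely many instances over given variables, so the criterion
of Theorem~\ref{thm:main} is decidable. For the classical conditions it gives
the following picture.

\begin{Corollary}\label{cor:classical}
The following statements hold both with and without silent rules.
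\begin{enumerate}
\item If $\psi$ has at most $n$ variables, then
$\Cl(x_1\wedge\dots\wedge x_{n+1})\not\subseteq\Cl(\psi)$. Hence generalized
B\"uchi conditions form a strict hierarchy, and no condition can replace all
the others.
\item The Streett conditions $\bigwedge_{i\le n}(y_i\to y_i')$, for $n\ge1$,
form a strict hierarchy.
\item If $\psi$ is monotone, then $\Cl(\neg x)\not\subseteq\Cl(\psi)$. The
B\"uchi class $\Cl(x)$ and the co-B\"uchi class $\Cl(\neg x)$ are
incomparable.
\item The Rabin conditions $\bigvee_{i\le n}(y_i\wedge\neg y_i')$, for $n\ge1$,
all define the same class. It strictly contains $\Cl(x)$ and is incomparable
with $\Cl(x_1\wedge x_2)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The formula $x_1\wedge\dots\wedge x_{n+1}$ has only one model. If it is
equivalent to a disjunction of instances of $\psi$, it is therefore equivalent
to a single instance.

(1) Such an instance distinguishes $[n+1]$ from $[n+1]\setminus\{c\}$ for each
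$c$. So for each $c$ some variable of $\psi$ is replaced by exactly $x_c$,
and $\psi$ needs $n+1$ variables.

(2) Suppose that $\psi$ is the Streett condition with $n$ pairs. Some
implication of the instance fails at $[n+1]\setminus\{c\}$. Its premise holds
there, hence also at $[n+1]$. Its conclusion thus holds at $[n+1]$ and fails
at $[n+1]\setminus\{c\}$, so it is $x_c$. This requires $n+1$ implications.
On the other hand, both $\psi$ and $x_1\wedge\dots\wedge x_{n+1}$ are
equivalent to instances of the Streett condition with $n+1$ pairs.

(3) A disjunction of instances of a monotone (resp., antitone) formula is
monotone (resp., antitone).

(4) Every Rabin condition is a disjunction of instances of $y\wedge\neg y'$,
and has $y\wedge\neg y'$, $x$ and $\neg x$ as instances. In view of (3), it
remains to show that $x_1\wedge x_2$ is not equivalent to an instance of
$y\wedge\neg y'$. An instance satisfied by $\{1,2\}$ replaces $y'$ by
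\emph{false}. It is then equivalent to \emph{true} or to a disjunction of
variables.
\end{proof}

\section{Expressiveness results on MBRSs in normal form}

Subsection~\ref{sec:incl} proves the ``if'' parts of the two theorems.
Subsection~\ref{sec:sep} defines the separating systems and states the
structural theorem about them. Subsection~\ref{sec:nonincl} derives the
``only if'' parts.

\subsection{The inclusions}\label{sec:incl}

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{thm:main}]
Let $M$ have $n$ components, and let $\chi$ be an instance of $\psi$ given as
in (\ref{eq:instance}). Keep the rules of $M$ and define new components. The
$i$-th one is $\Re$ if $i\in g_0$, and otherwise it is the union of the
$\Re^A_c$ with $i\in g_c$. An infinite derivation is $\psi$-accepting in the
new system exactly when it is $\chi$-accepting in $M$.

For a disjunction of instances, take copies of these systems over disjoint
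sets of variables, and add a new initial variable $X_0$. For every rule whose
left-hand side is the initial variable of a copy, add the same rule with
left-hand side $X_0$. The resulting language is the union of the languages of
the copies. No silent rule is introduced if $M$ has none.
\end{proof}

For Theorem~\ref{thm:exact} we use a silent loop to record that a component
has occurred.

\begin{Lemma}\label{lem:flag}
Let $M$ be an MBRS and $c$ one of its components. There is an MBRS $M'$ with
one additional component $c'$ that has the following properties, where all
derivations are productive and start from the initial variable.
\begin{enumerate}
\item For each derivation of $M'$ there is a derivation of $M$ with the same
trace and the same number of occurrences of each old component. If $c'$ occurs
in the former, then $c$ occurs in both.
\item For each derivation of $M$ in which $c$ occurs, there is a derivation of
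$M'$ with the same trace and the same number of occurrences of each old
component, in which $c'$ occurs infinitely often.
\end{enumerate}
\end{Lemma}

\begin{proof}
Add a variable $V$, a variable $\overline W$ for each old variable $W$, and
the silent rules
\[
V\to V,\qquad W\parallel V\to\overline W,\qquad
\overline W\to W\parallel V,\qquad W.(V)\to\overline W .
\]
The component $c'$ consists of the rule $V\to V$. Give each old return rule
$Y.(W)\to W'$ a copy $Y.(\overline W)\to\overline{W'}$. Give each rule of
component $c$ a copy that creates $V$. According to the kind of the rule, this
copy is $z\to z'\parallel V$, or $X\to Y.(\overline Z)$, or
$Y.(W)\to\overline{W'}$. Copies have the label and the components of their
originals.

Replacing $V$ by $\varepsilon$ and $\overline W$ by $W$ turns the four new
kinds of silent step into equalities, and turns copies into their originals.
Moreover, neither $V$ nor a barred variable appears before a copy creating $V$
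has been used. This proves (1).

For (2), use the copy creating $V$ at one occurrence of $c$, and unfold the
barred variable if there is one. From then on, simulate $M$ with one extra
occurrence of $V$ in the term. When the call containing $V$ returns, pass $V$
to its caller through a barred variable. After each simulated step apply
$V\to V$.
\end{proof}

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{thm:exact}]
We have $\Cl(p,q)\subseteq\Cl(p,q+1)$, by taking the set of all rules as a new
recurrent component. We have $\Cl(p,q)\subseteq\Cl(p+1,q)$, by adding a silent
rule from a new initial variable to the old one and making it a new transient
component. This settles the case $p\le p'$.

Now let $p>p'\ge1$ and $p+q<p'+q'$. Apply Lemma~\ref{lem:flag} successively to
$p-p'+1$ transient components, and declare the added components recurrent.
Then replace these $p-p'+1$ transient components by their union, which we
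declare transient. The added components force each of them to occur, and the
union forces each of them to occur finitely often. So the language is
unchanged. There are now $p'$ transient components and $q+p-p'+1\le q'$
recurrent ones.
\end{proof}

\subsection{The separating systems}\label{sec:sep}

We first adopt two conventions for the systems whose derivations we analyse.
A system following them is called \emph{prepared}.
\begin{itemize}
\item Every call rule is silent. To achieve this, split
$X\xrightarrow{\lambda}Y.(Z)$ into $X\xrightarrow{\lambda}X'$ and
$X'\xrightarrow{\tau}Y.(Z)$, where $X'$ is new and only the first rule
inherits the components.
\item The identification of $Y.(\varepsilon)$ with $Y$ is replaced by a silent
return rule $Y.(\varepsilon)\to Y$, which belongs to no component.
\end{itemize}
Neither change affects the language, under either kind of acceptance.

\begin{Definition}[Activation]
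Let $d$ be a derivation from a variable in a prepared system, with the
position rewritten at each step fixed. The top level of the term is the
\emph{root activation}. A call step $X\to Y.(Z)$ creates a child activation
$G$, namely the new pair of parentheses. Its \emph{start variable} is $Z$, and
the step is denoted by $\call(G)$. The start variable of the root is the first
term of $d$.

If a return step removes the parentheses of $G$, then $G$ is \emph{returning}
and that step is denoted by $\ret(G)$. Otherwise $G$ is \emph{permanent}. The
root is permanent.

A step \emph{belongs} to the activation at whose top level its left-hand side
lies. In particular, $\call(G)$ and $\ret(G)$ belong to the parent of $G$. The
\emph{scope} $T(G)$ is the set of steps belonging to $G$ or to a descendant of
$G$.
\end{Definition}

Read in the order of $d$, the scope $T(G)$ is a derivation from the start
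variable of $G$. For $G$ other than the root, this is a subderivation in the
sense of \cite{Boz04}.

\begin{Remark}\label{rem:replace}
The only step outside $T(G)$ that inspects the contents of $G$ is $\ret(G)$.
So the following replacements yield derivations.
\begin{itemize}
\item If $G$ is returning, replace $T(G)$ by a finite derivation with the same
first and last terms, executed immediately after $\call(G)$.
\item If $G$ is permanent, replace $T(G)$ by any derivation from its start
variable, possibly empty, interleaved in any way with the other steps that
follow $\call(G)$.
\end{itemize}
An interleaving always contains all the steps of the interleaved sequences.
\end{Remark}

\begin{Definition}[Profile]
The \emph{profile} of a derivation is the pair formed by the set of rules it
uses and the set of rules it uses infinitely often. A set $\Acc$ of productive
derivations from a variable $X$ is \emph{profile-closed} if it contains every
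derivation from $X$ that has the profile of one of its members.
\end{Definition}

Under both kinds of acceptance, the accepting productive derivations form a
profile-closed set.

\begin{Definition}[The System $\mathcal W_J$]
Let $J$ be a finite nonempty set, whose elements we call \emph{chains}. Each
chain $j$ has its own copy of the alphabet
$\Sigma_j=\{\la,\lt,\ls,\lm,\lb,\lr,[\,,]\}$ and its own copy of the following
variables and rules, where $i\in\{0,1\}$:
\begin{gather*}
A\xrightarrow{\la}A'\parallel P_0,\qquad A'\xrightarrow{\lt}A,\\
A\xrightarrow{\ls}N\parallel C_0,\qquad
A\xrightarrow{\lm}N\parallel C_0,\qquad
N\xrightarrow{\lt}Y.(A),\\
C_i\xrightarrow{\,[\,}O_i,\qquad
O_i\parallel P_i\xrightarrow{\lb}O_i\parallel P_{1-i},\qquad
O_i\xrightarrow{\,]\,}D_i,\qquad
D_i\xrightarrow{\lr}C_{1-i}.
\end{gather*}
We write $\lm_j$ for the letter $\lm$ of chain $j$. One further rule, labelled
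by a new letter $\#$, rewrites the initial variable to the parallel
composition of the variables $A$ of all chains. By a \emph{trace of
$\mathcal W_J$} we mean the trace of a derivation from the initial variable.
\end{Definition}

A chain creates processes one after another. Each process collects some
number $n$ of private tokens, emits $\ls$ or the mark $\lm$, and calls the next
process. It can then repeat forever a cycle $[\,\lb^{h}\,]\,\lr$ with
$h\le n$. Note that $\mathcal W_J$ has no silent rules.

\begin{Theorem}[Separation]\label{thm:sep}
Let $J_\infty\subseteq J$, and let $\Acc$ be a profile-closed set of productive
derivations of a prepared system. Assume that:
\begin{description}
\item[H1] the trace of every derivation in $\Acc$ is a trace of
$\mathcal W_J$;
\item[H2] every infinite trace of $\mathcal W_J$ in which each $\lm_j$ occurs,
and occurs infinitely often exactly when $j\in J_\infty$, is the trace of a
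derivation in $\Acc$.
\end{description}
Then there are a derivation $d\in\Acc$, with a trace as in \textbf{H2}, and
distinct permanent activations $G_j$ of $d$, for $j\in J$, none a descendant
of another, such that:
\begin{enumerate}
\item all steps labelled $\lm_j$ lie in $T(G_j)$;
\item infinitely many visible steps lie outside $\bigcup_jT(G_j)$;
\item for each $j$ there is a derivation $\pi_j$ from the start variable of
$G_j$ that uses only rules used in $T(G_j)$ and has infinitely many steps
labelled $\lm_j$.
\end{enumerate}
\end{Theorem}

The theorem says that the marks of different chains can be switched off, or
made infinite, independently of each other.

We outline the proof, which is given in Appendix~\ref{app:proof}. We choose a
trace in which every process displays its number of tokens again and again.
A returning activation cannot collect many of these tokens, since it passes
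only finite information to its caller. A permanent activation cannot store the
numbers of many processes at its top level, since that level is a vector of
fixed dimension. Hence every chain must descend through permanent activations.
A chain can enter such an activation only while its current process has few
tokens. In the chosen trace this never holds for two chains at once, after an
initial phase. So different chains descend into different activations.

\subsection{The non-inclusions}\label{sec:nonincl}

In both proofs $J$ has the form $[n]\times\{0,\dots,h\}$. The chains $(c,i)$
form \emph{group} $c$. We make $\mathcal W_J$ an MBRS whose $c$-th component
consists of the rules labelled $\lm_j$ with $j$ in group $c$. Whether a
derivation of $\mathcal W_J$ is accepting then depends only on the marks in its
trace.

All the modified derivations below exist by Remark~\ref{rem:replace}, and they
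are productive by Theorem~\ref{thm:sep}(2). Also, $\pi_j$ contains no mark of
another chain, because $T(G_j)$ contains none.

\begin{proof}[Proof of the ``only if'' part of Theorem~\ref{thm:main}]
Let $\varphi$ have $n$ variables and $\psi$ have $n'$, and take $h=n'$. Let $L$
be the language of $\mathcal W_J$ under $\varphi$-acceptance. Since
$\mathcal W_J$ has no silent rules, in either version of the theorem the
inclusion gives a system with language $L$ under $\psi$-acceptance. We may
assume that this system is prepared.

Fix $F\models\varphi$, and let $J_\infty$ be the union of the groups in $F$.
Hypotheses \textbf{H1} and \textbf{H2} hold, so Theorem~\ref{thm:sep} gives
$d$, the $G_j$ and the $\pi_j$. Put $I_j=\Upsilon^\infty(T(G_j))\subseteq[n']$.

In each group $c$ choose a chain $j(c)$ such that $I_{j(c)}$ is contained in
the union of the sets $I_j$ of the other chains of that group. This is
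possible because the group has $n'+1$ chains, and each element of $[n']$ rules
out at most one of them. Define
\[
g_c=\begin{cases}
\bigcup_{j\text{ in group }c}I_j & \text{if } c\in F,\\
\Upsilon^\infty(\pi_{j(c)}) & \text{if } c\notin F.
\end{cases}
\]
Let $g_0$ consist of the components used infinitely often outside
$\bigcup_jT(G_j)$, together with the elements of all $I_j$ with
$j\notin J_\infty$. Let $\chi_F$ be the instance of $\psi$ given by
$g_0,g_1,\dots,g_n$.

For $S\subseteq[n]$, obtain a derivation $d_S$ from $d$ as follows. For each
$c\in F\setminus S$, erase $T(G_j)$ for all $j$ in group $c$. For each
$c\in S\setminus F$, replace $T(G_{j(c)})$ by $\pi_{j(c)}$. The groups with
infinitely many marks in $d_S$ are exactly those in $S$. By the choice of the
chains $j(c)$, no element of $g_0$ is lost, and so
\[
\Upsilon^\infty(d_S)=g_0\cup\bigcup_{c\in S}g_c .
\]
If $S\models\chi_F$, then $d_S$ is $\psi$-accepting, its trace is in $L$, and
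hence $S\models\varphi$. Moreover $F\models\chi_F$, because $d_F=d$.
Therefore $\varphi$ is equivalent to $\bigvee_{F\models\varphi}\chi_F$.
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem~\ref{thm:exact}]
If $p=q=0$ there is nothing to prove. Otherwise take $n=p+q$ and $h=q'$.
Declare $p$ groups transient and $q$ groups recurrent, and let $L\in\Cl(p,q)$
be the resulting language of $\mathcal W_J$. Suppose that $L$ is the language
of a prepared system under $(K,K^\omega)$-acceptance, with $p'$ transient and
$q'$ recurrent components. Apply Theorem~\ref{thm:sep}, with $J_\infty$ the
union of the recurrent groups. Let $T_c$ be the union of the scopes $T(G_j)$
with $j$ in group $c$.

Say that group $c$ \emph{owns} a recurrent component if that component occurs
only finitely often outside $T_c$. Say that $c$ owns a transient component if
that component does not occur outside $T_c$. The sets $T_c$ are disjoint and
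$d$ is accepting, so each component has at most one owner.

\emph{Each recurrent group $c$ owns a recurrent component.} Choose a moment by
which every rule used in $d$ has been used, and erase the later steps of
$T_c$. The new trace is not in $L$, and $\Upsilon^f$ is unchanged. So
$\Upsilon^\infty$ has lost a component, which $c$ owns. In particular
$q\le q'$.

\emph{Each transient group $c$ owns a component.} Erase all of $T_c$. The new
trace is not in $L$. So either a recurrent component now occurs finitely
often, or a transient component no longer occurs. Together with the previous
paragraph, this shows that at least $p+q$ components have an owner.

\emph{For each transient group $c$, some transient component occurs in $T_c$.}
Each recurrent component has almost all of its occurrences in at most one
scope $T(G_j)$. Since the group has $q'+1$ chains, it contains a chain $j$ such
that all recurrent components occur infinitely often outside $T(G_j)$. Replace
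$T(G_j)$ by $\pi_j$. If no transient component occurred in $T(G_j)$, the new
derivation would still be $(K,K^\omega)$-accepting. But its trace contains
infinitely many $\lm_j$, so it is not in $L$.

Now suppose that $p>p'$. By the last paragraph $p'\ge1$, and some transient
component occurs in two different sets $T_c$. That component has no owner.
Hence $p+q\le p'+q'-1$.
\end{proof}

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Definitions and simple properties}

We collect three tools: the causal order of a derivation, four invariants of
$\mathcal W_J$, and a lemma on vectors. The words ``before'' and ``after''
always refer to the order of the steps in the derivation.

\begin{Definition}[Causal Order]
For a derivation of a prepared system, $\prec$ is the least transitive relation
on its steps such that:
\begin{itemize}
\item $e\prec e'$ if both belong to the same activation and $e$ comes before
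$e'$;
\item $\call(G)\prec e$ and $e\prec\ret(G)$ for every step $e$ belonging to
$G$, whenever $\call(G)$ (resp., $\ret(G)$) exists.
\end{itemize}
Its reflexive closure is denoted by $\preceq$.
\end{Definition}

\begin{Lemma}\label{lem:causal}
The following properties hold.
\begin{enumerate}
\item If $e\prec e'$, $e\notin T(G)$ and $e'\in T(G)$, then
$e\preceq\call(G)$.
\item If $e\prec e'$, $e\in T(G)$ and $e'\notin T(G)$, then $G$ is returning
and $\ret(G)\preceq e'$.
\item Let $E$ be a finite set of steps, downward closed for $\prec$. Performing
first the steps of $E$ and then the others, each part in its original order,
gives a derivation with the same profile.
\end{enumerate}
\end{Lemma}

\begin{proof}
Among the pairs generating $\prec$, those entering $T(G)$ start at $\call(G)$,
and those leaving $T(G)$ end at $\ret(G)$. This gives (1) and (2). Two
adjacent steps unrelated by $\prec$ belong to different activations, and
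neither creates or removes an activation containing the other. So they rewrite
disjoint subterms and can be exchanged. Finitely many such exchanges give (3).
\end{proof}

Fix a chain $j$. The letters $\ls,\lm$ are \emph{separators}, and
$\la,\lt,\ls,\lm$ are \emph{spine letters}. In a word $w$ over $\Sigma_j$, the
$i$-th \emph{block} consists of the occurrences of $\la$ that precede the
$i$-th separator and follow all earlier separators. Its \emph{size} is the
number of these occurrences. An occurrence of $\la$ followed by no separator
is in no block.

For finite $w$, let $\vol(w)$ be the sum of the sizes of its blocks. The
\emph{balance} $\bal(w)$ is the number of letters $[$ minus the number of
letters $]$. A \emph{bracket of size $n$} is a factor $[\lb^n]$. A word is
\emph{legal} if it is the projection on $\Sigma_j$ of a finite trace of
$\mathcal W_J$. A multiset of numbers \emph{embeds} in another if some
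injection sends each element of the first to an element of the second that is
at least as large.

\begin{Lemma}\label{lem:legal}
Every legal word $w$ has the following properties.
\begin{description}
\item[L1] In the sequence of spine letters of $w$, the letter $\lt$ occupies
exactly the even positions.
\item[L2] $\bal(w)$ lies between $0$ and the number of separators of $w$. It is
positive if $w$ ends with $\lb$.
\item[L3] A factor of $w$ without $\lr$ contains at most $\vol(w)$ letters
$\lb$.
\item[L4] If $w=u\,[\lb^{n_1}]\cdots[\lb^{n_h}]$ and $\bal(u)=0$, then the
multiset $\{n_1,\dots,n_h\}$ embeds in the multiset of block sizes of $u$.
\end{description}
\end{Lemma}

\begin{proof}
After the initial step, a chain has exactly one occurrence of $A$, $A'$ or $N$.
This gives \textbf{L1}.

Each separator creates a process, with one control variable among the
$C_i,O_i,D_i$. The number of its tokens $P_0,P_1$ is the size of the block just
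completed, and never changes. No other process can use these tokens, since
different processes of a chain lie in different activations. The balance is
the number of processes with control $O_0$ or $O_1$, and only these can emit
$\lb$. This gives \textbf{L2}.

In a factor without $\lr$, a process keeps its index $i$ and so uses each of
its tokens at most once. This gives \textbf{L3}. In \textbf{L4}, no process has
control $O_0$ or $O_1$ after $u$. So each displayed bracket is emitted by one
process. These processes are distinct, because a process must emit $\lr$
between two of its brackets.
\end{proof}

The next lemma is a case of the theory of maximal order types of de Jongh and
Parikh \cite{dJP77}. We include a proof. Vectors are compared componentwise.

\begin{Lemma}\label{lem:dim}
Let $\nu\ge0$, $Q\ge1$ and $k=\nu+1$. Let $\Omega$ be the set of vectors
$\alpha=(\alpha_1,\dots,\alpha_k)$ of positive multiples of $Q$ with
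$\alpha_1\ge\dots\ge\alpha_k$. Assign to each $\alpha\in\Omega$ a vector
$z_\alpha\in\mathbb N^\nu$ and one of finitely many colours. Then there are
$\alpha,\beta\in\Omega$ of the same colour such that $z_\alpha\le z_\beta$ and
$\alpha\not\le\beta$.
\end{Lemma}

\begin{proof}
Order $\Omega$ lexicographically, starting from the last coordinate. This is a
well-order of type $\omega^{\nu+1}$ that extends the componentwise order. So it
suffices to prove the following claim by induction on $\nu$. For every such
assignment on a well-order of type $\omega^{\nu+1}$, there are $\alpha,\beta$
of the same colour, with $\beta$ strictly below $\alpha$ in the well-order,
such that $z_\alpha\le z_\beta$.

\textbf{Base Step}: $\nu=0$. Any two elements of the same colour will do.

\textbf{Induction Step}: $\nu>0$. In a finite partition of a power of $\omega$,
some part has the order type of the whole. Take a colour class of type
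$\omega^{\nu+1}$, and let $\alpha$ be the element whose predecessors in this
class form a set $B$ of type $\omega^\nu$. If $z_\alpha\le z_\beta$ for some
$\beta\in B$, we are done. Otherwise each $\beta\in B$ has a coordinate $i$
with $z_\beta(i)<z_\alpha(i)$. Give $\beta$ the new colour $(i,z_\beta(i))$ and
delete coordinate $i$ from its vector. There are finitely many new colours,
and the inductive hypothesis gives the required pair in $B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:proof}

Fix $J$, $J_\infty$, the prepared system and $\Acc$ as in the theorem. By
\textbf{H1}, the projection on $\Sigma_j$ of a finite prefix of a derivation
in $\Acc$ is legal. By Lemma~\ref{lem:causal}(3), the same is true of every
finite downward closed set of its steps.

\subsection{Constants and test words}

The \emph{type} of an activation $G$ records its start variable, the profile of
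$T(G)$, whether $G$ is returning, and if so the last term of $T(G)$. This last
term is $\varepsilon$ or a variable, so there are finitely many types. For each
type that occurs in a derivation in $\Acc$, fix one such derivation and one
activation of that type in it. We call this the \emph{model} of the type.

Choose $\kappa\ge1$ that bounds the length of $T(G)$ in each returning model,
and the number of steps up to $\call(G)$ in each permanent model (zero for the
root). Let $\nu$ be the number of variables of the system, and put
\[
Q=\kappa+1,\qquad k=\nu+1,\qquad \ell=k^2+1 .
\]

\begin{Remark}\label{rem:context}
Let $G$ be a permanent activation of a derivation in $\Acc$. Consider any
derivation from the start variable of $G$ with the profile of $T(G)$, and let
$u$ be the projection on $\Sigma_j$ of one of its finite prefixes. Then
$\gamma u$ is legal for some word $\gamma$ of length at most $\kappa$. Indeed,
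substitute this derivation for the scope in the model of the type of $G$,
executing the prefix immediately after the call. The result has the profile of
the model, so it is in $\Acc$.
\end{Remark}

Let $\Omega$ be as in Lemma~\ref{lem:dim}. For $\alpha\in\Omega$, let
$n_1,n_2,\dots$ be the periodic sequence
$\alpha_1,\dots,\alpha_k,\alpha_1,\dots,\alpha_k,\dots$. A \emph{round} is a
word
\[
R_i=[\lb^{n_1}]\,[\lb^{n_2}]\cdots[\lb^{n_i}].
\]
If $j\in J_\infty$ or $i\le\ell$, the $i$-th \emph{turn} of chain $j$ is the
word
\[
(\la\lt)^{n_i-Q}\;\sigma_i\,\lt\;(\la\lt)^{Q}\;R_i\;\lr^{i}
\]
over $\Sigma_j$, where $\sigma_i=\ls$ for $i\le k$ and $\sigma_i=\lm$ for
$i>k$. If $j\notin J_\infty$ and $i>\ell$, the $i$-th turn is
$R_\ell\,\lr^{\ell}$. By the rounds of a chain we mean the displayed rounds of
its turns.

The \emph{test word} $w_\alpha$ starts with an \emph{initial part}, which is
$\#$ followed by $(\la\lt)^Q$ for each chain. Then all chains take their first
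turn, one after another, then their second turn, and so on. The word
$w_\alpha$ is a trace of $\mathcal W_J$: in a round every process of the chain
moves all its tokens, and afterwards every process emits $\lr$. Since
$\ell>k$, it is a trace of the kind described in \textbf{H2}. A \emph{test
derivation for $\alpha$} is a derivation in $\Acc$ with trace $w_\alpha$. One
exists for each $\alpha$.

The \emph{load} of a chain at a given moment is the number of letters $\la$ it
has emitted since its last separator, or since the beginning if there is none.

\begin{Remark}\label{rem:load}
In a test word, a chain has load $Q$ throughout each of its rounds. At any
moment after the initial part, at most one chain has load less than $Q$.
\end{Remark}

\subsection{The structure of test derivations}

In the next three lemmata we fix a test derivation and a chain $j$. Letters,
brackets and rounds are those of chain $j$, and projections are on $\Sigma_j$.
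A \emph{spine step} is a step labelled by a spine letter.

\begin{Lemma}\label{lem:order}
The spine steps are linearly ordered by $\prec$. Moreover, for each permanent
activation $G$ the following hold.
\begin{enumerate}
\item If a spine step lies in $T(G)$, so do all later spine steps. In that
case, the spine steps outside $T(G)$ are exactly those before $\call(G)$.
\item A bracket that opens after $\call(G)$ lies entirely inside or entirely
outside $T(G)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $e,e'$ be consecutive spine steps, and suppose that $e\not\prec e'$. The
steps before $e$, together with the steps $\preceq e'$, form a downward closed
set. Among its spine steps, $e'$ takes the position of $e$. Exactly one of $e$
and $e'$ is labelled $\lt$, so this contradicts \textbf{L1}. Hence the spine
steps are linearly ordered, and (1) follows from Lemma~\ref{lem:causal}(1,2).

Let $o$ and $o'$ be the opening and closing steps of a bracket, and let $e$ be
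one of its steps $\lb$. We show that $o\prec e\prec o'$. If $o\not\prec e$,
take the steps before $o$ together with the steps $\preceq e$. Their
projection ends with $\lb$ and has balance $0$, contradicting \textbf{L2}. If
$e\not\prec o'$, perform first the steps before $e$ together with the steps
$\preceq o'$, as in Lemma~\ref{lem:causal}(3). The next step is $e$, and it
occurs at balance $0$. This again contradicts \textbf{L2}.

If $o\in T(G)$, the whole bracket is in $T(G)$ by Lemma~\ref{lem:causal}(2).
If $o\notin T(G)$ and $o$ comes after $\call(G)$, no step of the bracket is in
$T(G)$ by Lemma~\ref{lem:causal}(1).
\end{proof}

\begin{Lemma}\label{lem:returning}
The scope of a returning activation $G$ contains at most $\kappa$ steps $\la$
that belong to blocks.
\end{Lemma}

\begin{proof}
Suppose that it contains $h>\kappa$ such steps. Choose a round that starts
after $\ret(G)$ and after the blocks of these $h$ steps have been completed.
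Let $w$ be the projection of the derivation up to the end of this round. The
round contains exactly $\vol(w)$ letters $\lb$.

Replace $T(G)$ by the scope in the model of its type, executed immediately
after $\call(G)$. The new derivation has the same profile, so it is in $\Acc$.
Let $w'$ be its projection up to the end of the same round, which is
unchanged.

In the original derivation, the last separator of $w$ comes after $\call(G)$.
So the letters $\la$ that follow this separator in $w$ are either removed, or
follow all separators of $w'$. The replacement also removes the $h$ given
steps, and adds at most $\kappa$ steps. Therefore
$\vol(w')\le\vol(w)-h+\kappa<\vol(w)$. The round thus violates \textbf{L3} in
$w'$.
\end{proof}

\begin{Lemma}\label{lem:entry}
Let $G$ be a permanent activation whose scope contains a separator, and let the
first of these be the $i$-th separator of the chain. Then:
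\begin{enumerate}
\item if $G$ is not the root, the load of the chain at $\call(G)$ is less than
$Q$;
\item every bracket lies entirely inside or entirely outside $T(G)$;
\item in each round $R_h$ after the $i$-th separator, the multiset of sizes of
the brackets outside $T(G)$ is $\{n_1,\dots,n_{i-1}\}$, and that of the
brackets inside is $\{n_i,\dots,n_h\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For the root there is nothing to prove. Otherwise let $\mu$ be the load at
$\call(G)$. By Lemma~\ref{lem:order}(1), $\mu$ is the number of steps of block
$i$ outside $T(G)$. Take a round $R_h$ after the $i$-th separator. Let
$b_{out}$ and $b_{in}$ count its steps $\lb$ outside and inside $T(G)$, and put
\[
v_{out}=n_1+\dots+n_{i-1},\qquad v_{in}=n_i+\dots+n_h .
\]
Then $b_{out}+b_{in}=v_{out}+v_{in}$.

The steps outside $T(G)$ up to the end of the round form a downward closed set,
by Lemma~\ref{lem:causal}(2). So their projection $w$ is legal. Its blocks have
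sizes $n_1,\dots,n_{i-1}$, and \textbf{L3} gives $b_{out}\le v_{out}$. Next
apply Remark~\ref{rem:context} to the steps of $T(G)$ up to the end of the
round. Here \textbf{L3} gives $b_{in}\le\kappa+v_{in}-\mu$. It follows that
\begin{equation}\label{eq:tight}
\mu\le\kappa\qquad\text{and}\qquad v_{out}-\kappa\le b_{out}\le v_{out}.
\end{equation}
This proves (1). By Remark~\ref{rem:load}, $\call(G)$ does not occur during a
round of the chain. So each bracket closes before $\call(G)$ or opens after it,
and (2) follows from Lemma~\ref{lem:order}(2).

By (2), the word $w$ consists of a word of balance $0$ followed by the brackets
of $R_h$ outside $T(G)$. By \textbf{L4}, their sizes embed in
$\{n_1,\dots,n_{i-1}\}$. Also, $b_{out}$ and $v_{out}$ are multiples of
$Q>\kappa$, so they are equal by (\ref{eq:tight}). If one multiset of positive
integers embeds in another with the same sum, the two are equal. This gives
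the outside part of (3), and the inside part is its complement in the round.
\end{proof}

The \emph{host} of a step is the deepest permanent activation whose scope
contains it. By Lemma~\ref{lem:order}(1), the host of a spine step is equal
to, or a descendant of, the host of each earlier spine step of the same chain.

\begin{Lemma}\label{lem:hosts}
There is an $\alpha\in\Omega$ such that, in every test derivation for $\alpha$,
no activation hosts more than $k$ separators of the same chain.
\end{Lemma}

\begin{proof}
Suppose not. For each $\alpha$ choose a test derivation $d_\alpha$, a chain
$j_\alpha$, and an activation $H_\alpha$ hosting at least $k+1$ separators of
that chain. Letters in $d_\alpha$ refer to chain $j_\alpha$. Since hosts
descend, $H_\alpha$ hosts the first $k+1$ separators in $T(H_\alpha)$. Let
$e_\alpha$ be the $k$-th of these, and let $\rho_\alpha$ be the round in the
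turn of $e_\alpha$. By Lemma~\ref{lem:entry}(3), the brackets of $\rho_\alpha$
inside $T(H_\alpha)$ have the sizes of $k$ consecutive blocks. Their multiset
of sizes is therefore $\{\alpha_1,\dots,\alpha_k\}$.

The \emph{cut} of $d_\alpha$ is the moment just before $\rho_\alpha$ begins. A
child of $H_\alpha$ is \emph{pending} if it has been called, and has not
returned, before the cut. The \emph{delayed} steps are the calls of the pending
children, together with the steps of their scopes before the cut.

\medskip\noindent
\textbf{A.} \emph{No spine step up to and including $e_\alpha$ is delayed.}

Calls are silent, so a delayed spine step lies in the scope of a pending child
$G$. By Lemmata~\ref{lem:order} and \ref{lem:causal}(2), all later spine steps
before the cut lie in $T(G)$ as well. If the step is $e_\alpha$ or precedes it,
then $T(G)$ contains $e_\alpha$ and the $Q$ steps $\la$ that follow it. Since
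$H_\alpha$ is the host of $e_\alpha$, the activation $G$ is returning. The $Q$
steps belong to a block, because a further separator follows. This contradicts
Lemma~\ref{lem:returning}.

\medskip\noindent
\textbf{B.} \emph{The vector and the colour of $\alpha$.}

The \emph{past} consists of the steps of $T(H_\alpha)$ before the cut that are
not delayed. The \emph{future} consists of all other steps of $T(H_\alpha)$.
Both are taken in their original order.

Omitting a pending call and its scope merely leaves the calling variable idle.
All other children called before the cut have returned by then. So the past is
a derivation from the start variable of $H_\alpha$ to a parallel term
$z_\alpha\in\mathbb N^\nu$. The future is a derivation from $z_\alpha$: it
begins with the delayed steps, which rebuild the contents of $H_\alpha$ at the
cut. The past followed by the future has the profile of $T(H_\alpha)$.

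Let $\delta_\alpha$ be the balance of the projection of the past. The past
contains $k$ separators, so Remark~\ref{rem:context} and \textbf{L2} give
$|\delta_\alpha|\le k+2\kappa$. By Lemma~\ref{lem:entry}(2), the steps of
$T(H_\alpha)$ before the cut have balance $0$. Hence the delayed steps have
balance $-\delta_\alpha$.

Colour $\alpha$ by the triple formed by $j_\alpha$, $\delta_\alpha$ and the
profile of the future. There are finitely many colours. By
Lemma~\ref{lem:dim}, there are $\alpha,\beta$ of the same colour with
$z_\alpha\le z_\beta$ and $\alpha\not\le\beta$.

\medskip\noindent
\textbf{C.} \emph{Exchanging the futures.}

Since $z_\alpha\le z_\beta$, the future of $d_\alpha$ can be executed from
$z_\beta$, with the extra variables left idle. In $d_\beta$, replace
$T(H_\beta)$ by the past of $d_\beta$ followed by the future of $d_\alpha$.
Using Remark~\ref{rem:replace}, schedule the steps in this order:
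\begin{enumerate}
\item the steps of $d_\beta$ before its cut that are not delayed;
\item the delayed steps of $d_\alpha$;
\item the steps of $d_\beta$ outside $T(H_\beta)$, from the cut to the end of
$\rho_\beta$;
\item the steps of $T(H_\alpha)$, from the cut of $d_\alpha$ to the end of
$\rho_\alpha$;
\item an interleaving of the remaining steps of $d_\beta$ outside $T(H_\beta)$
with the remaining steps of $T(H_\alpha)$.
\end{enumerate}
The two futures have the same profile. So the new derivation has the profile
of $d_\beta$, and it is in $\Acc$.

Let $u$ be the projection of parts 1 and 2 on the alphabet of chain
$j_\alpha=j_\beta$. The balance of $d_\beta$ at its cut is $0$, so
$\bal(u)=\delta_\beta-\delta_\alpha=0$. By \textbf{A}, no delayed step is a
separator, and $u$ has the same blocks as $d_\beta$ at its cut.

Let $B$ be the multiset of sizes of the brackets of $\rho_\beta$ outside
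$T(H_\beta)$. Then the block sizes of $u$ form the multiset
$B+\{\beta_1,\dots,\beta_k\}$. Parts 3 and 4 project to a sequence of brackets
with sizes $B+\{\alpha_1,\dots,\alpha_k\}$. By \textbf{L4}, the latter multiset
embeds in the former. Thus, for every $\theta$, the vector $\beta$ has at
least as many entries $\ge\theta$ as $\alpha$ has. Both vectors are sorted, so
taking $\theta=\alpha_i$ gives $\beta_i\ge\alpha_i$ for every $i$. This
contradicts $\alpha\not\le\beta$.
\end{proof}

\subsection{Construction of the activations $G_j$}

Take $\alpha$ as in Lemma~\ref{lem:hosts}, and let $d$ be a test derivation for
$\alpha$. Every chain has at least $\ell=k^2+1$ separators. For $0\le i\le k$,
let $H_{j,i}$ be the host of separator number $ik+1$ of chain $j$. Hosts
descend, and no activation hosts $k+1$ separators of the chain. So $H_{j,i+1}$
is a proper descendant of $H_{j,i}$, and separator number $ik+1$ lies outside
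$T(H_{j,i+1})$. Put $G_j=H_{j,1}$.

\medskip\noindent
\textbf{Property 1.} The marks $\lm_j$ are the separators of chain $j$ from
number $k+1$ on. They all lie in $T(G_j)$, by Lemma~\ref{lem:order}(1).

\medskip\noindent
\textbf{The activations are unrelated.} The first separator of chain $j$ lies
outside $T(G_j)$, so it comes before $\call(G_j)$. Hence $\call(G_j)$ occurs
after the initial part of $w_\alpha$. Suppose that $T(G_j)$ contained a
separator of another chain $j'$. By Lemma~\ref{lem:entry}(1), both chains would
have load less than $Q$ at $\call(G_j)$, contradicting Remark~\ref{rem:load}.
So $T(G_j)$ contains separators of chain $j$ and of no other chain. In
particular, the $G_j$ are distinct and none is a descendant of another.

\medskip\noindent
\textbf{Property 2.} Fix a chain $j$. Consider any round of $j$ that starts
after separator number $k+1$ of $j$, and after all the steps $\call(G_{j'})$.
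Since the first separator of $j$ is outside $T(G_j)$,
Lemma~\ref{lem:entry}(3) gives a bracket of this round outside $T(G_j)$.

For $j'\neq j$, this bracket lies entirely inside or entirely outside
$T(G_{j'})$, by Lemma~\ref{lem:order}(2). The scope $T(G_{j'})$ has no
separator of chain $j$. By Remark~\ref{rem:context} and \textbf{L3}, it
therefore contains at most $\kappa$ steps $\lb$ of this round. The bracket has
size at least $Q$, so it lies outside $T(G_{j'})$. Chain $j$ has infinitely
many such rounds, and each of them contributes visible steps outside all the
scopes.

\medskip\noindent
\textbf{Property 3.} Among the $k=\nu+1$ activations $H_{j,1},\dots,H_{j,k}$,
two have the same start variable $Z$. Let them be $H=H_{j,i}$ and
$H'=H_{j,i'}$, with $1\le i<i'$. Since $H'$ is permanent,
$\eta=T(H)\setminus T(H')$ is a derivation from $Z$. It creates an activation
with start variable $Z$, which it then leaves untouched. It also contains
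separator number $ik+1$ of chain $j$, which is a mark $\lm_j$.

Start with $T(G_j)\setminus T(H)$, and run a copy of $\eta$ in $H$. Run a
second copy in the untouched activation of the first, a third copy in that of
the second, and so on. These sequences may be infinite, so we dovetail them,
as is done for infinite subderivations in \cite{Boz04}. At stage $h$, each of
the first $h$ sequences performs its next step, provided that it has one and
that the activation in which it runs has been created. By induction on the
position of a sequence, each of its steps is eventually performed.

The result is a derivation $\pi_j$ from the start variable of $G_j$. It uses
only rules used in $T(G_j)$, and it contains a step $\lm_j$ in each copy of
$\eta$. This completes the proof of Theorem~\ref{thm:sep}. \qed

\end{document}
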